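# The Optimal Number of Coarse Newton Models for Non-Convex Optimization with Prescribed or Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel and random subspace Newton methods see a function on $\mathbb R^N$ through coarse models, which consist of its value, reduced gradient and reduced Hessian on a subspace of dimension $n$. We determine, up to absolute constants, how many such models are needed to find an $\varepsilon$-stationary point of a function with $L$-Lipschitz Hessian and initial gap $\Delta$. We assume that the subspaces are chosen independently of the function, for example cyclically or at random, and that $N\ge C\log^2(2+K)$, where $K=\Delta\sqrt L\,\varepsilon^{-3/2}$. The answer is $(N/n)^2+(N/n)^{4/3}K$. If every iteration also provides the full gradient, it is $H+H^{1/3}K$ with $H=\min\{N,(N/n)^2\}$. The lower bounds hold for randomized methods with unlimited memory, and only oracle calls are counted. Under the same condition on $N$, the optimal number of exact function values is of order $N^2+N^{4/3}K$.

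**Key words.** Multilevel methods, subspace Newton methods, oracle complexity, non-convex optimization

**MSC codes.** 90C26, 90C60, 65K05

## 1. Introduction

Suppose that $f:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz Hessian and that $f(0)-\inf f\le\Delta$. We study the problem
$$\text{find } x\in\mathbb R^N \text{ such that } \|\nabla f(x)\|\le\varepsilon. \tag{1.1}$$
The Cubic Newton method [18] solves (1.1) in $O(1+K)$ iterations, where
$$K:=\Delta\sqrt L\,\varepsilon^{-3/2}.$$
This rate is optimal in high dimension [4], and it does not depend on the size of the Hessian. Every iteration, however, requires an $N\times N$ matrix of second derivatives.

Multilevel and subspace methods evaluate only an $n\times n$ compression of that matrix. Tsipinakis and Parpas [20] set out to retain the rate of the full method in this setting, assuming only a Lipschitz Hessian. They obtain fast rates under an additional condition that links the subspaces to the iterates. This leaves open what coarse models can achieve without such a condition. *Our aim is to find the exact factor by which the rate $O(K)$ deteriorates when full models are replaced by coarse ones.*

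### 1.1. The Coarse Model and other Related Work

Let $R_k\in\mathbb R^{n\times N}$ be a restriction operator and $P_k=R_k^T$ its prolongation. The coarse model at $x_k$ is determined by
$$f(x_k),\qquad R_k\nabla f(x_k),\qquad R_k\nabla^2f(x_k)P_k. \tag{1.2}$$
In [20] the operators are inputs of the algorithm, and cyclic and random rules are discussed. The non-convex bound there contains the term $\mu^{-2}K$. It requires $\|R_k\nabla f\|\ge\mu\|\nabla f\|$ at both $x_k$ and $x_{k+1}$. For random coordinates this is assumed to hold with probability $\delta$, and the guarantee for $k$ iterations then has probability $\delta^k$.

For a fixed vector, random coordinates give $\mu^2\approx n/N$, which suggests that coarse models cost a factor $N/n$. We show that no method attains this factor.

Tsipinakis and Voigt [21] remove the condition at $x_{k+1}$ for convex problems, using fine steps when needed. Other random subspace Newton methods interpolate between first- and second-order rates [14, 23], or reach $O(\varepsilon^{-3/2})$ under embedding conditions suited to Hessians of low rank [5].

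More is known when derivatives are evaluated in full. If one Hessian costs as much as $\bar d$ gradients, reusing Hessians gives the cost $O(\bar d+\bar d^{1/2}K)$ [9]. Adil et al. [1] lowered the exponent to $1/3$ up to logarithms, and Chen et al. [6] removed the logarithms. Wu et al. [22] proved matching lower bounds for the trade-off between full gradients and full Hessians, already in logarithmic dimension. These lower bounds do not cover partial observations such as (1.2). For function values alone, Doikov and Grapiglia [10] obtained the upper bound $O(N^{3/2}\varepsilon^{-3/2})$.

Our proofs use several earlier ideas.

- The upper bound is a variant of those in [1, 6]. Its analysis follows the online-to-non-convex conversion of [8, 15].
- Chains of hidden random directions come from [4], and chains of blocks are used in [24]. Long hidden paths in small dimension appear in [19, 22].
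- Wishart matrices were used as hard instances in [3]. Dorn et al. [11] studied them on affine slices in order to bound the cost of gradient-free convex optimization. Parts (a) and (b) of Lemma 4.1 are due to them, and so is the substance of our argument for the additive term of the lower bound.

### 1.2. Contributions

We allow each iteration to return (1.2) together with $p$ adaptively chosen linear functionals of the gradient and the Hessian, where $0\le p\le N$. Put
$$G:=\frac{N}{n+p},\qquad H:=\frac{N^2}{n^2+p}.$$
Up to constants, these are the numbers of iterations needed to assemble one gradient and one Hessian.

1. We show that $O(H+G^{2/3}H^{1/3}K)$ iterations suffice (Theorem 3.3).
2. Our main result is the matching lower bound (Theorem 4.9). It holds for all randomized methods whose operators are independent of $f$, provided that $N\ge C\log^2(2+K)$.
3. Under these restrictions we obtain the following optimal orders.

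| Information per iteration | Optimal number of iterations |
|---|---|
| Coarse model | $(N/n)^2+(N/n)^{4/3}K$ |
| Coarse model and full gradient | $H+H^{1/3}K$, with $H\asymp\min\{N,(N/n)^2\}$ |
| One exact function value | $N^2+N^{4/3}K$ |

The main new step is Lemma 4.8. It shows that a random linear system with condition number of order $\ell^2$ still costs about $N\ell$ adaptive measurements per right-hand side after $cN^2$ measurements of its matrix have been collected.

Section 2 defines the methods and presents the algorithm, and Section 3 analyzes it. Section 4 proves the lower bound.

## 2. Coarse-Model Algorithms

**Definition 2.1.** A *coarse-model method* with parameters $1\le n\le N$ and $0\le p\le N$ first draws operators $R_1,R_2,\ldots\in\mathbb R^{n\times N}$ from any joint distribution that does not depend on $f$. At iteration $k$ it selects a point $x_k$ and $p$ linear functionals. It receives (1.2) and the values of these functionals at $(\nabla f(x_k),\nabla^2f(x_k))$. After $T$ iterations it returns a point $x_{T+1}$. Points and functionals may be arbitrary measurable functions of the earlier answers, of all the operators and of a random seed.

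Steps need not lie in the range of $P_k$. The case $p=0$ includes the random subspace methods that see only (1.2), and $p=N$ allows a full gradient at every iteration. We record that
$$G\ge\tfrac12,\qquad \max\{1,G\}\le H/G\le N. \tag{2.1}$$

A full gradient can be assembled in $O(G)$ iterations at one point, using coordinate blocks if $n\ge p$ and the extra functionals otherwise. A full Hessian can be assembled in $O(H)$ iterations as follows. If $p>n^2$, read $p$ entries at a time. If $p\le n^2$ and $n\ge2$, divide the coordinates into groups of size at most $\lfloor n/2\rfloor$ and visit every pair of groups. In the remaining case $n=1$, use the operators $(e_i+e_j)^T$.

Let $\mathbb B$ be the ball of radius $\rho$ about the origin, where
$$m=\lceil(H/G)^{1/3}\rceil,\qquad \rho=\frac1m\sqrt{\frac\varepsilon L},\qquad \alpha=m^2\sqrt{L\varepsilon}.$$

**Algorithm 2.2.** Start from $x=0$ and repeat the following *episode*.

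1. In the first episode, and every $m^2$ episodes thereafter, assemble $B=\nabla^2f(x)$.
2. Set $z_1=0$. For $t=1,\dots,m$, compute
$$s_t\in\arg\min_{s\in\mathbb B}\ \langle\nabla f(x+\tfrac12z_t),s\rangle+\tfrac14\langle(B+\alpha I)(s-z_t),s-z_t\rangle,$$
and set
$$y_t=x+\tfrac12s_t,\quad g_t=\nabla f(y_t),\quad z_{t+1}=\operatorname{Proj}_{\mathbb B}\big(z_t-\tfrac2\alpha g_t\big),\quad x\leftarrow x+s_t.$$
3. Let $\bar g$ and $\bar y$ be the averages of the $g_t$ and of the $y_t$. If $\|\bar g\|\le\varepsilon/2$, return $\bar y$.

The order in which gradients and Hessians are requested does not depend on $f$. The operators can therefore be fixed in advance, as Definition 2.1 requires.

## 3. Convergence Analysis

Norms are Euclidean for vectors and operator norms for matrices and derivatives. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

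### 3.1. Main inequalities and assumptions

**Assumption 3.1.** The function $f$ satisfies $f(0)-\inf f\le\Delta$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^N$.

**Lemma 3.2.** Under Assumption 3.1, every episode satisfies $\|\nabla f(\bar y)-\bar g\|\le\varepsilon/4$. An episode that does not terminate the algorithm decreases $f$ by at least $\frac5{24}\varepsilon^{3/2}L^{-1/2}$.

*Proof.* The points $y_t$ are within $m\rho$ of one another, so the average of $\|y_t-\bar y\|^2$ is at most $(m\rho)^2/2$. Expanding $\nabla f$ at $\bar y$ gives the first claim.

All points at which gradients are evaluated lie within $m^3\rho=\alpha/L$ of the point where the current $B$ was assembled. Hence the vector $h_t:=\nabla f(x+\frac12z_t)+\frac12B(s_t-z_t)$ satisfies $\|g_t-h_t\|\le\frac\alpha2\|s_t-z_t\|$. For $u\in\mathbb B$, the optimality conditions for $s_t$ and $z_{t+1}$ give
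$$
\begin{aligned}
\langle g_t,s_t-u\rangle&=\langle g_t-h_t,s_t-z_{t+1}\rangle+\langle h_t,s_t-z_{t+1}\rangle+\langle g_t,z_{t+1}-u\rangle\\
&\le\tfrac\alpha2\big(\|s_t-z_t\|\,\|s_t-z_{t+1}\|+\langle s_t-z_t,z_{t+1}-s_t\rangle+\langle z_{t+1}-z_t,u-z_{t+1}\rangle\big)\\
&\le\tfrac\alpha4\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2\big).
\end{aligned}
$$
Expanding $f$ at the midpoint gives $f(x+s_t)-f(x)\le\langle g_t,s_t\rangle+L\rho^3/24$. We sum over $t$ with $u=-\rho\bar g/\|\bar g\|$. The change of $f$ is at most
$$-m\rho\|\bar g\|+\frac{\alpha\rho^2}4+\frac{mL\rho^3}{24}\le\Big(-\frac12+\frac14+\frac1{24}\Big)\frac{\varepsilon^{3/2}}{\sqrt L}.\qquad\square$$

### 3.2. The Upper Bound

**Theorem 3.3.** Under Assumption 3.1, Algorithm 2.2 solves (1.1) within $C(H+G^{2/3}H^{1/3}K)$ iterations in the sense of Definition 2.1.

*Proof.* By Lemma 3.2 there are at most $5K+1$ episodes, and the output has gradient norm at most $3\varepsilon/4$. The algorithm assembles at most $2m(5K+1)$ gradients and $1+5K/m^2$ Hessians. It remains to note that $mG\le2G^{2/3}H^{1/3}\le2H$ and $H/m^2\le G^{2/3}H^{1/3}$. $\square$

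The coordinates may also be sampled uniformly, as in [20]. For $n\ge2$, one holds the point fixed until all coordinates, or all pairs of coordinates, have appeared. This multiplies the expected cost by $O(\log N)$.

## 4. Lower Bound with Prescribed or Random Operators

The hard function forces a method through about $K$ stages. Each stage requires the approximate solution of a linear system with condition number of order $\ell^2$, which takes about $G\ell$ iterations. A Lipschitz Hessian allows us to replace the matrix after every $\ell^2$ stages. We must do so before the method has spent $H$ iterations on it. This leads to the choice $G\ell^3\asymp H$ and to the bound $KG\ell$.

### 4.1. Random quadratics under linear measurements

Let $d$ and $r$ be integers with $2\le r\le(d-1)/2$, and put
$$\nu=d+2r+1,\qquad \ell=\frac\nu{2r}=1+\frac{d+1}{2r}.$$
Let $W=X^TX/\nu$, where $X$ is a $\nu\times d$ standard Gaussian matrix. We use the standard properties of this Wishart matrix from [17, Chapter 3]. Its density on the positive definite cone is proportional to $(\det W)^re^{-\nu\operatorname{tr}W/2}$, and
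$$\mathbb EW=I,\qquad \mathbb EW^{-1}=\ell I. \tag{4.1}$$

Parts (a) and (b) of the next lemma come from [11]. We include proofs in the generality that we need. Our proof of (b) uses the $L^2$ method for matrix-valued weights, as in [7].

**Lemma 4.1.** Let $\Omega$ be a nonempty intersection of the positive definite cone with an affine space of symmetric $d\times d$ matrices. Let $W$ have density proportional to $(\det W)^\zeta e^{-\nu\operatorname{tr}W/2}$ on $\Omega$, where $\zeta\ge2$. Put $M=\mathbb EW$ and $S=\mathbb EW^{-1}$. Then

(a) $\operatorname{tr}(MS)=d+\dim\Omega/\zeta$;

(b) $S\preceq\big(1+\frac{d+1}{2\zeta}\big)M^{-1}$;

(c) $\mathbb E(u^TW^{-1}u)^q\le(2u^TSu)^q$ for all $u\in\mathbb R^d$ and all integers $1\le q\le\zeta/2$.

*Proof.* The case $\dim\Omega=0$ is immediate. Otherwise let $U=\frac\nu2\operatorname{tr}W-\zeta\log\det W$.

(a) The density, extended by zero, is continuously differentiable and decays exponentially. The vector field $W-M$ is tangent to $\Omega$. Integration by parts gives
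$$\dim\Omega=\mathbb E\operatorname{tr}\big[(\tfrac\nu2I-\zeta W^{-1})(W-M)\big]=\zeta(\operatorname{tr}(MS)-d).$$

(b) The large sublevel sets of $U$ are bounded convex domains with smooth boundary, and they exhaust $\Omega$. It suffices to prove (b) for the law conditioned on one of them. Normalize $e^{-U}$ to have integral one there.

Choose affine coordinates with $\partial_aW=E_a$. Put $\Gamma=e^{-U}W$, and write $(v,w)=\int v^T\Gamma w$ for functions with values in $\mathbb R^d$. Fix $u\in\mathbb R^d$ and let $h=W^{-1}u-M^{-1}u$. Then
$$\textstyle\int\Gamma h=0,\qquad (h,h)=u^TSu-u^TM^{-1}u.$$
By the first identity and the Lax–Milgram theorem, the Neumann problem
$$\textstyle\sum_a\partial_a(\Gamma\partial_a\varphi)=\Gamma h,\qquad \partial_{\mathbf n}\varphi=0,$$
has a solution. After multiplication by $\Gamma^{-1}$ the principal part is the Laplacian, so $\varphi$ is smooth up to the boundary.

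Write $\varphi_a=\partial_a\varphi$ and $\omega=\sum_aE_a\varphi_a$. Since $\partial_bh=-W^{-1}E_bW^{-1}u$, integration by parts gives
$$(h,h)=-\sum_b(\partial_bh,\varphi_b)=\mathbb E\,u^TW^{-1}\omega\le(u^TSu)^{1/2}\,(\mathbb E\,\omega^TW^{-1}\omega)^{1/2}. \tag{4.2}$$

We now compute the same sum in a second way. Let $\Xi_a=\Gamma^{-1}\partial_a\Gamma=W^{-1}E_a-(\partial_aU)I$. Differentiating the equation for $\varphi$ gives
$$\textstyle\partial_bh=\sum_a\Gamma^{-1}\partial_a(\Gamma\varphi_{ab})+\sum_a(\partial_b\Xi_a)\varphi_a.$$
A second integration by parts yields
$$(h,h)=\sum_{a,b}(\varphi_{ab},\varphi_{ab})+\oint\sum_{i,j}\Gamma_{ij}\,\mathrm{II}(\nabla\varphi^i,\nabla\varphi^j)-\sum_{a,b}\big(\varphi_b,(\partial_b\Xi_a)\varphi_a\big).$$
Here $\mathrm{II}$ is the second fundamental form of the boundary, and the boundary term comes from differentiating $\partial_{\mathbf n}\varphi^j=0$ along the tangent vector $\nabla\varphi^i$. The first two terms are nonnegative, the second by convexity of the domain. Moreover,
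$$-\partial_b\Xi_a=\zeta\operatorname{tr}(W^{-1}E_aW^{-1}E_b)\,I+W^{-1}E_bW^{-1}E_a.$$
The last term therefore equals $\mathbb E[\zeta\|\mathcal T\|_F^2+\omega^TW^{-1}\omega]$, where
$$\textstyle\mathcal T=\sum_a(W^{-1/2}E_aW^{-1/2})\otimes(W^{1/2}\varphi_a).$$

The tensor $\mathcal T$ is symmetric in its first two indices, and contracting its last two indices gives $W^{-1/2}\omega$. For a unit vector $y$ we have $\sum_j\|\frac12(ye_j^T+e_jy^T)\|_F^2=\frac{d+1}2$. The Cauchy–Schwarz inequality thus gives $\omega^TW^{-1}\omega\le\frac{d+1}2\|\mathcal T\|_F^2$. Consequently
$$(h,h)\ge\Big(1+\frac{2\zeta}{d+1}\Big)\mathbb E\,\omega^TW^{-1}\omega.$$
Together with (4.2), this gives $u^TSu-u^TM^{-1}u\le\frac{d+1}{d+1+2\zeta}\,u^TSu$, which is (b).

(c) Let $\|u\|=1$. The function $\lambda(W)=1/(u^TW^{-1}u)$ equals $\min\{x^TWx:u^Tx=1\}$ and is therefore concave. Also $\det W=\lambda\det W'$, where $W'$ is the compression of $W$ to $u^\perp$. The measure $\mu$ on $\Omega$ with density $(\det W')^\zeta e^{-\nu\operatorname{tr}W/2}$ is finite and log-concave. By Prékopa's theorem, $\phi(t)=\mu(\lambda>t)$ is log-concave.

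Borell's inequality [2] states that, for such $\phi$, the function
$$\mathcal I(s)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\phi(t)\,dt=\frac1{\Gamma(s+1)}\int\lambda^s\,d\mu$$
is log-concave on $s>0$. Here $\Gamma(\cdot)$ is Euler's function. It follows that
$$\mathbb E\lambda^{-q}=\frac{\Gamma(\zeta+1-q)}{\Gamma(\zeta+1)}\frac{\mathcal I(\zeta-q)}{\mathcal I(\zeta)}\le\Big(\frac2\zeta\Big)^q\Big(\frac{\mathcal I(\zeta-1)}{\mathcal I(\zeta)}\Big)^q=(2\,\mathbb E\lambda^{-1})^q.\qquad\square$$

We return to the Wishart matrix. A *measurement* is the value of one linear functional of $W$. The next lemma bounds the total weight of the directions in which an observer can know that $W^{-1}$ is large.

**Lemma 4.2.** Suppose that $j<d$ fixed columns of $W^{-1}$ are revealed, and that at most $t$ measurements are then chosen adaptively. Let $S$ be the conditional expectation of $W^{-1}$ given all these observations, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S/\ell$. Then
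$$\mathbb E\sum_i(\lambda_i-2)_+\le2\xi,\qquad\text{where }\ \xi:=\frac{2t}\nu+\frac{dj}r.$$

*Proof.* Partition $W$ so that the first block corresponds to the revealed columns. Knowing these columns is equivalent to knowing $Z=W_{22}^{-1}W_{21}$ and $\Sigma=W_{11}-Z^TW_{22}Z$.

The block $W_{22}$ has density proportional to $(\det W_{22})^{r+j/2}e^{-\nu\operatorname{tr}W_{22}/2}$. Given $W_{22}$, the columns of $Z$ are independent with law $\mathcal N(0,W_{22}^{-1}/\nu)$. The matrix $\Sigma$ is independent of $(W_{22},Z)$. Given $(Z,\Sigma)$, the matrix $W$ is thus an affine function of $W_{22}$, with density proportional to $(\det W)^{r+j}e^{-\nu\operatorname{tr}W/2}$ on a slice of dimension $(d-j)(d-j+1)/2$.

Conditionally on the past, each measurement is a fixed linear functional. Conditioning on its value restricts the density to a slice whose dimension is smaller by at most one. The final conditional law is therefore as in Lemma 4.1, with
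$$\zeta=r+j,\qquad \dim\Omega\ge d(d+1)/2-jd-t.$$

Let $\mu_i$ be the diagonal entries of the conditional mean $M$ in an eigenbasis of $S$. Part (b) gives $M\preceq\ell S^{-1}$, so $\lambda_i\mu_i\le1$. Part (a) gives
$$\sum_i\lambda_i\mu_i\ge\Big(d-\frac{2t}\nu\Big)\frac r{r+j}\ge d-\xi.$$
Since $\lambda_i\mu_i\le1$, we have $(\lambda_i-2)_+\le\lambda_i+\mu_i-2\lambda_i\mu_i$. Finally, $\mathbb E\sum_i(\lambda_i+\mu_i)=2d$ by (4.1). $\square$

**Lemma 4.3.** There is a constant $C_0\ge1$ such that, with probability at least $1-Ce^{-cr}$,
$$\|W\|\le C_0,\quad\|W^{-1}\|\le C_0\ell^2,\quad\|(W^{-1})_{[r]}\|\le C_0\ell,\quad\min_{i\le r}\|W^{-1}e_i\|^2\ge\ell^3/C_0.$$
Here $(W^{-1})_{[r]}$ is the leading $r\times r$ block.

*Proof.* The first bound follows from $\mathbb P(\|X\|>3\sqrt\nu)\le e^{-\nu/2}$.

A standard Gaussian matrix of size $b\times(b-2r-1)$ has a pseudoinverse of norm at most $e\sqrt b/(r+1)$, except with probability $2^{-2r-2}$ [13, Proposition 10.4]. Taking $b=\nu$ gives the second bound. The matrix $\nu((W^{-1})_{[r]})^{-1}$ is standard Wishart with $3r+1$ degrees of freedom, so $b=3r+1$ gives the third.

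For the last bound, $\|W^{-1}e_i\|^2=(W^{-1})_{ii}^2(1+\|z\|^2)$, where $z$ is the vector of regression coefficients of column $i$ of $X$ on the other columns. The variable $(W^{-1})_{ii}$ has the law of $\nu/\chi^2_{2r+2}$, and $\|z\|^2$ has the law of a ratio $\chi^2_{d-1}/\chi^2_{2r+3}$. Chi-square tail bounds and a union bound over $i$ finish the proof. $\square$

We call $W$ *regular* if these four bounds hold. Define
$$w_i=\frac{W^{-1}e_i}{\|W^{-1}e_i\|},\qquad D=\operatorname{diag}(\ell^{-1/2}I_r,\,I_{d-r}),\qquad A=2C_0\ell^2DWD.$$
For regular $W$, the third and fourth bounds imply
$$\sum_{i\le r}w_iw_i^T\preceq C_0^2\ell^{-2}W^{-1}. \tag{4.3}$$
The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. With $c_0=1/(2C_0^{3/2})$, we therefore also have
$$I\preceq A\preceq2C_0^2\ell^2I,\qquad DA^{-1}e_i=t_iw_i\ \text{ with } t_i\ge c_0\quad(i\le r). \tag{4.4}$$

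### 4.2. The Hard Function

For a unit vector $v$, let
$$a(v,u)=\frac{\langle v,u\rangle}{\sqrt{1+\|u\|^2}}\in(-1,1).$$
Its derivatives in $u$ of order at most three are bounded independently of the dimension, and $\|\nabla_ua\|\le1$.

**Lemma 4.4.** If $\lambda\ge30$ and $\|u-\lambda\nabla_ua(v,u)\|\le1$, then $a(v,u)>3/4$.

*Proof.* Write $a=a(v,u)$ and $\varrho=\sqrt{1+\|u\|^2}$. Taking inner products with $v$ and with $u$ gives
$$\lambda(1-a^2)\le\varrho+a\varrho^2,\qquad\|u\|^2-\|u\|\le\lambda a/\varrho^2.$$
If $a\le0$, then $\|u\|\le1$ and $a^2\le1/2$, so $\lambda\le2\sqrt2$. If $0<a\le3/4$, then $\lambda\le4\varrho^2$. Hence $\|u\|^2-\|u\|\le3$, so $\varrho^2<7$ and $\lambda<28$. Both cases contradict $\lambda\ge30$. $\square$

**Cutoffs and constants.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\sigma(t)=\chi(t-1/4)$ and
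$$C_1=1+240\max\chi',\qquad\Lambda=4C_1/c_0,\qquad C_2=\Lambda+C_1,\qquad C_3=60+C_0^2C_2^2.$$
Fix a smooth $\psi:\mathbb R\to[0,4C_2]$ such that $\psi'$ has compact support, $0\le\psi'\le1$, and $\psi'=1$ on $[-C_2,C_2]$. Fix a smooth $\theta$ on $[0,\infty)$ such that $\theta=1$ on $[0,C_2]$, and $t\theta(t)$ is nondecreasing and constant for $t\ge2C_2$.

**Tree and variables.** Let $\tau=2^{h_0}$ be the power of two in $[\ell^2,2\ell^2)$. Take a complete binary tree of height $J\ge h_0$, with leaves $j=1,\dots,2^J$. The leaves of a subtree of height $h_0$ form an *epoch*.

The variables are $y\in\mathbb R^d$ and two *registers* $u_h,u_h'\in\mathbb R^{d'}$ for each height $1\le h\le J$. All nodes of height $h$ share these two registers. We use the scales
$$s_h=(3/2)^h+2^h(3/4)^{|h-h_0|}.$$
They satisfy $s_1\le4$, $s_h\le\frac83s_{h-1}$ and $\sum_{h\ge1}2^{-h}s_h\le10$. Moreover, $s_h\ge\tau(3/2)^{h-h_0}$ for $h\ge h_0$. Define
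$$\delta_0=4\Lambda C_2,\qquad\beta_h=\delta_{h-1}+C_3s_h,\qquad\delta_h=2\delta_{h-1}+(C_3+180)s_h.$$
Then $\beta_h\le\delta_h\le C2^h$.

**Random data.** The following objects are drawn independently:

- a Wishart matrix $W$ for each epoch;
- a uniform index $i_j\in\{1,\dots,r\}$ for each leaf $j$;
- two uniform unit vectors $v_\gamma,v'_\gamma\in\mathbb R^{d'}$ for each internal node $\gamma$.

**Definition of the function.** For a leaf $j$, take $A$ and $w_i$ from its epoch and put
$$Q_j=\tfrac12\theta(\|y\|/\tau)^2\,y^T(A-I)y,\qquad\Phi_j=Q_j-\Lambda\psi(y_{i_j}),\qquad a'_j=a(w_{i_j},Dy).$$
For a node $\gamma$ of height $h\ge1$, with children $\gamma0$ and $\gamma1$, put
$$a_\gamma=a(v_\gamma,u_h/s_h),\qquad a'_\gamma=a(v'_\gamma,u'_h/s_h).$$
We call $a'_j$ a *leaf test* and $a_\gamma,a'_\gamma$ *register tests*. The test $a_\gamma$ switches from the left child to the right one, and $a'_\gamma$ signals that both are finished. Define
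$$
\begin{aligned}
\Phi_\gamma={}&(1-\sigma(a_\gamma))\big[\Phi_{\gamma0}-30s_h(1+a_\gamma)\chi(a'_{\gamma0})\big]\\
&+\sigma(a_\gamma)\big[\Phi_{\gamma1}-30s_h(1+a'_\gamma)\chi(a'_{\gamma1})-\beta_h\big]\\
&-30s_h\big((1+a_\gamma)\chi(a_\gamma)+(1+a'_\gamma)\chi(a'_\gamma)\big).
\end{aligned}\tag{4.5}
$$
The hard function is
$$F=\frac12\|y\|^2+\sum_{h=1}^J\frac{\|u_h\|^2+\|u'_h\|^2}{2s_h}+\Phi_{\rm root}.$$

**Lemma 4.5.** There is a constant $C_4$ such that, if all matrices are regular, $\nabla^2F$ is $C_4$-Lipschitz and $F(0)-\inf F\le C_42^J$.

*Proof.* Write $\Phi_\gamma=Q_\gamma+\Psi_\gamma$, where $Q_\gamma=(1-\sigma(a_\gamma))Q_{\gamma0}+\sigma(a_\gamma)Q_{\gamma1}$ at internal nodes. Then $\Psi_\gamma$ also obeys (4.5). By induction, $Q_\gamma\ge0$, $Q_\gamma(0)=0$ and $-\delta_h\le\Psi_\gamma\le0$. This bounds the gap.

Let $m_q(h)$ be the supremum of $\|\nabla^q\Psi_\gamma\|$ over all points and all nodes of height $h$. We have $m_q(0)\le C$. The $q$th derivatives of the tests displayed in (4.5) are $O(s_h^{-q})$, and the two brackets enter as a convex combination. The product rule and $s_h\le2^{h+1}$ therefore give, for $q=1,2,3$,
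$$m_q(h)\le m_q(h-1)+C\Big(2^hs_h^{-q}+\sum_{i=1}^{q-1}s_h^{-i}m_{q-i}(h-1)\Big).$$
Using $s_h\ge(3/2)^h$, we obtain in turn $m_1(h)\le C(4/3)^h$, $m_2(h)\le C$ and $m_3(h)\le C$.

Define $\tilde m_q(h)$ in the same way for $Q_\gamma$. For $h\le h_0$, the function $Q_\gamma$ is the common function $Q_j$ of its epoch. Since $\|A\|\le C\tau$, rescaling $y$ by $\tau$ shows that $\tilde m_q(h)\le C\tau^{3-q}$ for $0\le q\le3$. For $h>h_0$,
$$\tilde m_q(h)\le\tilde m_q(h-1)+C\sum_{i=1}^qs_h^{-i}\tilde m_{q-i}(h-1).$$
As $s_h\ge\tau(3/2)^{h-h_0}$, induction on $q$ gives $\tilde m_q(h)\le C\tau^{3-q}$ for all $h$. Thus $\|\nabla^3F\|\le C$. $\square$

**Lemma 4.6.** If all matrices are regular and $\|\nabla F(x)\|\le1$, then $a'_{\rm root}(x)>3/4$.

*Proof.* Unfolding (4.5) gives
$$\nabla_yF=y+\sum_j\pi_j\big(\nabla Q_j-\Lambda\psi'(y_{i_j})e_{i_j}-b_j\nabla\chi(a'_j)\big),$$
where $\pi_j\ge0$, $\sum_j\pi_j=1$ and $0\le b_j\le240$. Each $Q_j$ is nondecreasing along rays from the origin. Taking the inner product with $y$ therefore gives $\|y\|\le C_2$.

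It follows that, at $x$, the first bracket of (4.5) is at least the second at every node. Indeed, $Q_{\gamma0}=Q_{\gamma1}$ if $h\le h_0$, and $|Q_{\gamma0}-Q_{\gamma1}|\le C_0^2C_2^2\ell^2\le C_0^2C_2^2s_h$ otherwise. The difference of the brackets is thus at least
$$\beta_h-\delta_{h-1}-60s_h-C_0^2C_2^2s_h=0.$$

Call the root *active*. If $\gamma$ is active, call $\gamma0$ active when $\sigma(a_\gamma)=0$, and $\gamma1$ active when $\sigma(a_\gamma)=1$. Let $\gamma$ be active and of height $h$, and freeze the registers of greater height. Then $\Phi_{\rm root}$ equals $\Phi_\gamma-b\chi(a'_\gamma)$ plus a constant, for some $b\ge0$. We prove by induction on the height that every active node has $a'_\gamma\ge1/2$.

At an active leaf $j$ we have $\pi_j=1$, so $\|Ay-\Lambda e_{i_j}\|\le C_1$. By (4.4), $\|Dy-tw_{i_j}\|\le C_1$ for some $t\ge4C_1$. Hence $a'_j\ge(t-C_1)/(t+2C_1)\ge1/2$.

Now let $\gamma$ be an active internal node, and put $u=u_h/s_h$. Then $\nabla_{u_h}F=u-\lambda\nabla_ua(v_\gamma,u)$. The comparison of the brackets gives
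$$\lambda\ge30\big((1-\sigma(a_\gamma))\chi(a'_{\gamma0})+\chi(a_\gamma)\big).$$
If $a_\gamma\ge1/2$, then $\lambda\ge30$. Otherwise $\gamma0$ is active, and the induction hypothesis again gives $\lambda\ge30$. By Lemma 4.4, $a_\gamma>3/4$.

Thus $\gamma1$ is active and $\chi(a'_{\gamma1})=1$. The gradient in $u'_h$ then has the same form, with a multiplier of at least $30$. Lemma 4.4 gives $a'_\gamma>3/4$. $\square$

We order the tests recursively. The list of a leaf $j$ is $a'_j$. The list of an internal node $\gamma$ consists of the list of $\gamma0$, then $a_\gamma$, then the list of $\gamma1$, then $a'_\gamma$.

Let $F_j$ be obtained from $F$ by replacing $a'_j$ and all later tests with the constant zero. Put $F_{2^J+1}=F$.

**Lemma 4.7.** The function $F_j$ does not involve the vectors of the register tests after $a'_j$, the indices of later leaves, or the matrices of later epochs. If all register tests after $a'_j$ are below $1/4$ at $x$, then $F=F_{j+1}$ near $x$. If in addition $a'_j(x)<1/4$, then $F=F_j$ near $x$.

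*Proof.* Let $j'>j$, and let $\gamma$ be the lowest common ancestor of $j$ and $j'$. The test $a_\gamma$ comes after $a'_j$. Every term that contains $\Phi_{j'}$ or $a'_{j'}$ carries the factor $\sigma(a_\gamma)$. This proves the first claim. It also shows that these terms vanish near $x$ under the stated hypothesis.

A test $b$ occurs in (4.5) only through $\sigma(b)$, through $\chi(b)$, or through a factor $1+b$. That factor is multiplied by $\chi(b)$ or by $\chi(b^-)$, where $b^-$ is the test immediately before $b$. For each test that is being replaced, these cutoffs vanish near $x$ or belong to one of the terms just discarded. This holds both before and after the replacement, so the function is unchanged near $x$. $\square$

### 4.3. Complexity Analysis

We now set $d=\lfloor N/2\rfloor$ and $d'=\lfloor N/(4J)\rfloor$, and regard $F$ as a function on $\mathbb R^N$. Fix the seed and the operators of a coarse-model method. Treat its output as a further query, and continue it arbitrarily afterwards.

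We first study an *idealized run*. Put $k_1=0$, and let $k_{j+1}$ be the first $k>k_j$ with $a'_j(x_k)\ge1/4$. These times may be infinite. The iterations $k_j\le k<k_{j+1}$ are answered using $F_j$, and those from $k_{2^J+1}$ onwards using $F$.

Let $c_1\in(0,1)$ be a small constant, and put
$$T_0=\lfloor c_1G\ell\rfloor,\qquad\ell_0=\max\{1024C_0^2,\ 2/c_1\}.$$
Let $j^*$ be the first leaf in the epoch of $j$. We call $j$ *fast* if $k_j<\infty$, $k_j-k_{j^*}\le\tau T_0$ and $k_{j+1}-k_j\le T_0$.

**Lemma 4.8.** The constant $c_1$ can be chosen so that the following holds for all sufficiently large $N$. If $\ell\ge\ell_0$ and $\ell^3\le c_1H/G$, then for every leaf $j$,
$$\mathbb P(j\text{ is fast and the matrix of its epoch is regular})\le1/100.$$

*Proof.* Condition on all random data except $i_j$ and the matrix $W$ of the epoch. This fixes the run up to the choice of $x_{k_{j^*}}$, and we may assume that $k_{j^*}<\infty$. Reveal the columns of $W^{-1}$ that belong to the earlier leaves of the epoch. There are at most $\tau$ of them.

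*Simulating one answer.* Each of $F_{j^*},\dots,F_{j-1}$, and $F_j$ for any given value of $i_j$, is now a known function plus $\phi(x)\,y^TAy$, with $\phi$ known. Let $\hat R_k$ consist of the columns of $R_k$ that act on $y$. By the product rule, (1.2) is determined by
$$\hat R_kA\hat R_k^T,\qquad\hat R_kAy,\qquad y^TAy.$$
Each of the $p$ extra functionals costs one more measurement of $W$. One answer thus costs at most $3N^2/H$ measurements. Apart from $\hat R_kA\hat R_k^T$, which depends only on $k$, it costs at most $n+p+1\le2N/G$.

*Running all continuations.* Simulate the run until $x_{k_j}$ has been chosen. If this requires more than $\tau T_0$ answers, stop, since $j$ is then not fast.

Otherwise make $r$ continuations, one for each value $i$ of $i_j$. In each of them, answer $T_0$ iterations using $F_j$ and ignore the test $a'_j$. Each continuation produces $T_0$ new query points. Call their unit vectors $Dy/\|Dy\|$ its *guesses*, omitting points with $y=0$. If $j$ is fast, some guess $z$ of continuation $i_j$ satisfies $\langle z,w_{i_j}\rangle\ge1/4$.

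All continuations use the same operators, so the matrices $\hat R_kA\hat R_k^T$ need to be measured only once. Since $r\ell=\nu/2\le d$, the total number of measurements is
$$t\le(\tau+1)T_0\frac{3N^2}H+rT_0\frac{2N}G\le12c_1\ell^3\frac GHN^2+2c_1dN\le14c_1N^2.$$
Also $\tau/r\le4\ell^3/d\le12c_1$ by (2.1). Hence the quantity $\xi$ of Lemma 4.2 satisfies
$$\frac\xi{r\ell}\le\frac{4t}{d^2}+\frac{2\tau}r\le Cc_1. \tag{4.6}$$

*Bounding the successful guesses.* Let $S$ be the conditional expectation of $W^{-1}$ after all these observations. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $4\ell$. Both $\Pi$ and the guesses are determined by the observations. Since $\lambda\le2(\lambda-2)$ for $\lambda>4$, Lemma 4.2 gives
$$\mathbb E\operatorname{tr}(\Pi W^{-1})=\mathbb E\operatorname{tr}(\Pi S)\le4\ell\xi.$$

If $\langle z,w_i\rangle\ge1/4$, then either $\|\Pi w_i\|\ge1/8$, or $\langle z',w_i\rangle\ge1/8$ for $z'=(I-\Pi)z$.

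For regular $W$, (4.3) shows that the first alternative holds for at most $64C_0^2\ell^{-2}\operatorname{tr}(\Pi W^{-1})$ indices $i$. The index $i_j$ is uniform and independent of $W$ and $\Pi$. By (4.6), this alternative contributes probability at most $256C_0^2\xi/(r\ell)\le Cc_1$.

For regular $W$, the second alternative and (4.3) imply $z'^TW^{-1}z'\ge\ell^2/(64C_0^2)$. On the other hand, $z'^TSz'\le4\ell$. Apply Lemma 4.1(c) to the conditional law, with $q=\lfloor r/2\rfloor$. By Markov's inequality, each guess contributes probability at most $(512C_0^2/\ell)^q\le2^{-q}$.

The total is at most $Cc_1+T_02^{-\lfloor r/2\rfloor}$. We choose $c_1$ so that the first term is at most $1/200$. The second is at most $1/200$ for large $N$, because $T_0\le N^2$ and $r\ge cN^{2/3}$. $\square$

**Theorem 4.9.** There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$, $1\le n\le N$, $0\le p\le N$ and $N\ge C\log^2(2+K)$. Suppose that a coarse-model method, whose operators are independent of $f$ as in Definition 2.1, uses $T$ iterations. If it solves (1.1) with probability at least $1/2$ for every $f$ satisfying Assumption 3.1, then
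$$T\ge c\big(H+G^{2/3}H^{1/3}K\big).$$

*Proof.* We prove the two terms separately. All estimates hold for each fixed seed and sequence of operators, and hence also on average over them.

*The term $H$.* In this step only, take $d=N$. Let $r$ be a constant so large that $W$ is regular with probability at least $0.9$. Then $\ell\ge cN$. Consider
$$f(x)=\tfrac\kappa2x^TWx-\beta\langle e_1,x\rangle,\qquad\beta=4\varepsilon C_0^{3/2}\ell^{1/2},\qquad\kappa=\beta^2C_0\ell/\Delta.$$
For regular $W$, Assumption 3.1 holds, and a solution $x$ of (1.1) satisfies
$$\|\kappa x-\beta W^{-1}e_1\|\le\varepsilon C_0\ell^2\le\tfrac14\|\beta W^{-1}e_1\|.$$
Let $z$ be the normalized output, with $z=0$ if the output is zero. With probability at least $0.45$, the matrix $W$ is regular and $\langle z,w_1\rangle\ge1/2$. In that case $z^TW^{-1}z\ge\ell^2/(4C_0^2)$ by (4.3).

The run uses at most $3TN^2/H$ measurements, so Lemma 4.2 gives $\mathbb E\,z^TW^{-1}z\le\ell(2+12TN/H)$. Comparing the two bounds yields $T\ge cH$ for large $N$.

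*Parameters for the second term.* Return to $d=\lfloor N/2\rfloor$. Put
$$\bar\ell=\max\{\ell_0,\tfrac12(c_1H/G)^{1/3}\},\qquad r=\lfloor d/(2\bar\ell)\rfloor.$$
For large $N$ we have $\bar\ell\le\ell\le2\bar\ell$ and $r\ge cN^{2/3}$.

Let $J$ be the largest integer with $2^J\le K/C_4^{3/2}$. If $J<h_0$, then $K\le C(H/G)^{2/3}$. The second term is then $O(H)$, and we are done.

Otherwise, put $\eta=\sqrt{C_4\varepsilon/L}$ and $f(x)=\varepsilon\eta F(x/\eta)$. By Lemma 4.5, $f$ satisfies Assumption 3.1 whenever all matrices are regular. Since $J\le\sqrt N$, Lemma 4.3 shows that this event has probability at least $0.99$. After rescaling, the method is run on $F$, and
$$\mathbb P\big(\text{all matrices are regular and }\|\nabla F(x_{T+1})\|\le1\big)\ge0.49. \tag{4.7}$$
We may assume that $T\le2^JN^2$, since otherwise the bound already holds.

*Comparison with the idealized run.* Fix a register test, and let $j$ be the last leaf before it. By Lemma 4.7, neither the event $\{k\le k_{j+1}\}$ nor the idealized query $x_k$ on this event depends on the vector of the test. By the spherical cap bound, the probability that $k\le k_{j+1}$ and the test is at least $1/4$ at $x_k$ is at most $e^{-d'/32}$.

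A union bound over all register tests and all $k\le T+1$ gives
$$(T+1)2^{J+1}e^{-d'/32}\le0.01,$$
where we use $N\ge C\log^2(2+K)$. Outside this exceptional event, Lemma 4.7 shows by induction on $k$ that the true and the idealized runs coincide. If the event in (4.7) also occurs, then $a'_{\rm root}(x_{T+1})>3/4$ by Lemma 4.6. This forces
$$k_{2^J+1}\le T. \tag{4.8}$$
Thus, with probability at least $0.48$, all matrices are regular and (4.8) holds.

*Counting iterations.* Suppose first that $\bar\ell=\ell_0$. Then $H/G\le C$, so $G^{2/3}H^{1/3}\le C$ by (2.1). The times $k_j$ are strictly increasing, so (4.8) gives $T\ge2^J\ge cK$, as required.

Otherwise Lemma 4.8 applies. By Markov's inequality, the probability that all matrices are regular and more than $2^J/10$ leaves are fast is at most $0.1$. Hence there is an outcome in which (4.8) holds and at most $2^J/10$ leaves are fast.

In this outcome, at least four fifths of the epochs have at most $\tau/2$ fast leaves. Each such epoch lasts at least $\tau T_0/2$ iterations. Indeed, either one of its stages starts more than $\tau T_0$ iterations after the epoch begins, or each of its leaves that is not fast takes more than $T_0$ iterations. Therefore
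$$T\ge\tfrac25\,2^JT_0\ge cKG\ell\ge c\,G^{2/3}H^{1/3}K.\qquad\square$$

Theorems 3.3 and 4.9 with $p=0$ and $p=N$ give the first two rows of the table in Section 1.2. The third row is the following consequence.

**Corollary 4.10.** Let $N\ge C\log^2(2+K)$. Under Assumption 3.1, the optimal number of exact function values for solving (1.1) with probability at least $1/2$ is of order $N^2+N^{4/3}K$.

*Proof.* A method that uses only function values is a coarse-model method with $n=1$ and $p=0$. This gives the lower bound.

For the upper bound, run Algorithm 2.2 with $G=N$ and $H=N^2$, using central differences. A gradient costs $2N$ values and a Hessian costs $O(N^2)$. Their errors are bounded in terms of $L$, $N$ and the difference step, so they can be made smaller than any prescribed $\eta>0$. They add $O(\eta(1+\rho)m\rho)$ to the change of $f$ in Lemma 3.2, and at most $\eta$ to the gradient norm of the output. For small $\eta$, both are absorbed by the margins $5/24>1/5$ and $3\varepsilon/4<\varepsilon$. $\square$

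When full gradients are available, a coarse Hessian of dimension $n\le\sqrt N$ does not improve the worst-case order $N+N^{1/3}K$. This remains true for adaptively chosen operators, because such a Hessian has at most $N$ distinct entries and can be read through the functionals of one additional iteration.

The independence of the operators is used only in Lemma 4.8, to ensure that all continuations share them for $T_0$ iterations. Theorem 4.9 therefore also holds if $R_k$ may depend on the answers received up to iteration $k-\lceil G^{2/3}H^{1/3}\rceil$.

## 5. Conclusions

For operators chosen independently of the objective, and for $N\ge C\log^2(2+K)$, coarse models preserve the exponent $3/2$ of the Cubic Newton method. The optimal coefficient of $K$ is $(N/n)^{4/3}$ without full gradients and $\min\{N^{1/3},(N/n)^{2/3}\}$ with them.

These results count oracle calls only. The algorithm that attains them stores an $N\times N$ matrix, so it does not provide the memory savings that also motivate multilevel methods. We have not determined the complexity for fully adaptive operators of arbitrary dimension.

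## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786, 2025.

[2] C. Borell, *Complements of Lyapunov's inequality*, Math. Ann., 205 (1973), pp. 323–331. See also [16].

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[5] C. Cartis, Z. Shao, and E. Tansley, *Random subspace cubic-regularization methods, with applications to low-rank functions*, arXiv:2501.09734, 2025.

[6] L. Chen, C. Liu, L. Luo, and J. Zhang, *Faster Newton methods for convex and nonconvex optimization in gradient complexity*, arXiv:2501.17488.

[7] D. Cordero-Erausquin, *On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities*, Adv. Math., 351 (2019), pp. 96–116.

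[8] A. Cutkosky, H. Mehta, and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, ICML, 2023.

[9] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, ICML, 2023.

[10] N. Doikov and G. N. Grapiglia, *First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians*, arXiv:2309.02412, 2023.

[11] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345, 2026.

[12] S. Gratton, A. Sartenaer, and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008), pp. 414–444.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

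[14] F. Hanzely, N. Doikov, P. Richtárik, and Yu. Nesterov, *Stochastic subspace cubic Newton method*, ICML, 2020.

[15] R. Jiang, A. Mokhtari, and F. Patitucci, *Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods*, STOC, 2025.

[16] A. W. Marshall, I. Olkin, and F. Proschan, *Monotonicity of ratios of means and other applications of majorization*, in Inequalities, Academic Press, 1967.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[18] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[19] W. Ou and A. Paudice, *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, arXiv:2612.42959.

[20] N. Tsipinakis and P. Parpas, *Multilevel regularized Newton methods with fast convergence rates*, arXiv:2407.10597, 2024.

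[21] N. Tsipinakis and M. Voigt, *Global $\mathcal O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods*, arXiv:2610.35195, 2026. Uses the level-selection rule of [12].

[22] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension*, arXiv:2610.22208, 2026.

[23] J. Zhao, A. Lucchi, and N. Doikov, *Cubic regularized subspace Newton for non-convex optimization*, arXiv:2406.16666, 2024.

[24] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438, 2026.
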